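\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{df}{Definition}
\newtheorem{rem}{Remark}
\def\E{\mathbb{E}}
\def\bp{\mathbb{P}}
\def\bq{\mathbb{Q}}
\def\R{\mathbb{R}}
\def\bX{\mathbf{X}}
\newcommand{\pf}{\noindent\textbf{Proof:} }

\title{Testing Mean-Calibration without Correct Specification\\ within the Exponential Dispersion Family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
The split likelihood ratio test of mean-calibration within the Exponential Dispersion Family (EDF) needs an ordering assumption that turns its null hypothesis into correct specification. We determine what can be tested when this assumption is dropped and the true means are left unbounded under the null hypothesis. For every steep member of the EDF and every simple alternative in the model, the log-optimal e-variable is a product of linear bets. Hence, no miscalibration is detectable for Gaussian responses, and only under-estimation is detectable for Poisson or gamma responses. For mean space $(0,\infty)$, we then find the minimax detection boundary for the expected under-estimation. Here we assume that the forecasts have a density bounded away from zero and infinity on a compact interval, and that the alternatives have bounded true means and a monotone calibration curve. The boundary depends on a bound $\beta$ on the global over-estimation. Up to logarithmic factors, it passes through the four regimes $n^{-2/5}$, $\beta^{1/5}n^{-3/10}$, $\beta^{1/2}n^{-1/6}$ and $n^{-1/3}$. Without such a bound it equals $n^{-1/3}(\log n)^{-5/3}$, up to a factor of order $(\log\log n)^2$. A simple sub-sampled split test, valid in finite samples for all non-negative responses, is rate optimal in the first regime and optimal up to a logarithmic factor in the last.
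\end{abstract}

\section{Introduction}

A response $Y$ is predicted from features $\bX$ by $Z=\widehat\mu(\bX)$. The regression function $\widehat\mu$ has been fitted beforehand and is treated as fixed.

\begin{df}
The forecast $Z$ is mean-calibrated if $\E[Y\mid Z]=Z$ almost surely. It is mean-specified if $\E[Y\mid \bX]=Z$ almost surely.
\end{df}

In insurance pricing, the first property says that each price class pays for its own claims. The second says that no information on the risk has been left unused, which a fitted model will hardly achieve. A test of the first property should therefore keep its level when the second one fails.

Delong and W\"uthrich \cite{DW} carry the universal inference of Wasserman et al.\ \cite{WRB} over to this problem within the Exponential Dispersion Family (EDF). Their assumption (D) makes the true mean a strictly increasing function of $Z$, and the two properties then coincide. They explain that (D) is unlikely to hold in practice. They would prefer assumption (C), which only asks that $\E[Y\mid Z]$ be non-decreasing in $Z$, but under (C) their framework does not control the type I error for mean-calibration. They also ask how close to optimal universal tests are. This paper studies both questions together.

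For binary responses the difficulty does not arise, because a mixture of Bernoulli laws is again Bernoulli. In this case, Henzi et al.\ \cite{HPDZ} and Chatterjee and Barber \cite{CB} give finite-sample tests. Lee et al.\ \cite{LHHD} show that the classical testing rates of \cite{IS} apply, in particular $n^{-2/5}$ for Lipschitz calibration curves. Tests for general responses are proposed in \cite{DHTV,DP,Ga}. We are not aware of a minimax theory for unbounded responses in which the level is guaranteed over the whole null hypothesis of mean-calibration.

We obtain three results, for independent observations with unit case weights and with no bound on the true means under the null hypothesis.
\begin{itemize}
\item For every steep member of the EDF, the log-optimal e-variable against a simple alternative in the model is the distribution-free linear bet (Theorem \ref{thm1}). The gap left in \cite{DW} thus cannot be closed by a better proof: the worst-case type I error of the split Likelihood Ratio Test (LRT) under (C) can tend to one.
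\item For non-negative responses there is a sub-sampled split test that is valid without (C) or (D). Under the regularity conditions (F)--(G) below and (C), it detects an expected under-estimation of order $n^{-1/3}$, and of order $n^{-2/5}$ for globally balanced forecasts (Theorem \ref{thm2}).
\item Under the same conditions, we determine the detection boundary over all valid tests, up to logarithmic factors, for every bound on the global over-estimation (Theorem \ref{thm3}). This is our main result. It shows that, without balance, valid testing is almost as hard as estimating the calibration curve.
\end{itemize}

Several ideas are borrowed. Hiding a mean in a rare event goes back to Bahadur and Savage \cite{BS}. Linear bets are used in \cite{WR,CLZ}, and their optimality for \emph{non-parametric} mean constraints is known \cite{HT,LRR}. The new point in Theorem \ref{thm1} is that restricting the null hypothesis to EDF mixtures gains nothing. That split statistics can reach testing rates is shown in \cite{KR}.

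The closest predecessor of Theorem \ref{thm3} is Juditsky and Nemirovski \cite{JN}. They prove that testing the sign of a H\"older signal in Gaussian white noise is, up to logarithmic factors, as hard as estimating it; see also \cite{BCG}. Our proof uses moment matching and unbiased polynomial estimators as in \cite{LNS,WY,HJM}, and a monotone confidence band in the spirit of \cite{Du}. Rates that depend on a tolerance parameter are familiar from \cite{CJKL}. To our knowledge, the two intermediate regimes of Theorem \ref{thm3} and the exponent $5/3$ of the logarithm are new.

Section \ref{sec2} gives the set-up. Section \ref{sec3} treats log-optimal e-variables, Section \ref{sec4} the sub-sampled split test, and Section \ref{sec5} the detection boundary.

\section{Statistical set-up}\label{sec2}

Fix a non-degenerate member of the EDF with a steep cumulant function $\kappa$, dispersion $\phi>0$ and unit case weights. Its densities are $\exp\{(y\theta-\kappa(\theta))/\phi\}$ with respect to a $\sigma$-finite measure. Both $\kappa$ and $\phi$ are known; these are assumptions (A) and (B) of \cite{DW}. By steepness, the mean space $\Gamma=(\gamma_-,\gamma_+)$ is the interior of the convex hull of the support \cite[Theorem 9.2]{BN}. We write $F_\mu$ for the law with mean $\mu\in\Gamma$, and $\vartheta=(\kappa')^{-1}$ for the canonical link.

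The response satisfies $Y\mid\bX\sim F_{\mu^*(\bX)}$. Therefore
\begin{equation}\label{mix}
Y\mid Z=z\ \sim\ \int F_\mu\,G_z(d\mu),
\end{equation}
where $G_z$ is the law of the true mean among the instances with forecast $z$. Fix the law $\pi$ of $Z$ on a compact interval $[a,b]\subset\Gamma$. Let $\mathcal M$ be the set of laws of $(Z,Y)$ with $Z\sim\pi$ that satisfy \eqref{mix} and $\E[\,|Y|\mid Z]<\infty$. The calibration curve is $m(z)=\E[Y\mid Z=z]$. The ordering assumptions of \cite{DW} read as follows.
\begin{itemize}
\item[(C)] The function $m$ is non-decreasing.
\item[(D)] The function $m$ is strictly increasing, and $G_z$ is the point mass at $m(z)$.
\end{itemize}
The null hypothesis of mean-calibration is
\[
\mathcal P=\big\{\bp\in\mathcal M;\ m(Z)=Z\text{ almost surely}\big\}.
\]
Every element of $\mathcal P$ satisfies (C), but only one satisfies (D).

We observe i.i.d.\ pairs $(Z_i,Y_i)_{i=1}^n$. A test is a statistic $\psi$ with values in $[0,1]$. It has level $\alpha$ if $\E_\bp[\psi]\le\alpha$ for all $\bp\in\mathcal P$. An e-variable is a statistic $E\ge0$ with $\E_\bp[E]\le 1$ for all $\bp\in\mathcal P$, and it is exact if equality always holds. We fix $\alpha\in(0,1/2)$.

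Sections \ref{sec4} and \ref{sec5} use two further conditions.
\begin{itemize}
\item[(F)] We have $\Gamma=(0,\infty)$, and $\pi$ has a density on $[a,b]$ with values in $[p_-,p_+]\subset(0,\infty)$.
\item[(G)] All $G_z$ are supported in a fixed compact interval $[a',b']$ with $[a,b]\subset[a',b']\subset\Gamma$.
\end{itemize}
The Poisson, gamma, inverse Gaussian and compound Poisson Tweedie families have $\Gamma=(0,\infty)$. Condition (G) is imposed on the alternatives only. Let $\mathcal Q$ be the set of laws in $\mathcal M$ that satisfy (C) and (G). Uniformly over $\mathcal Q$ and $z$, the law of $Y$ given $Z=z$ has a variance bounded away from zero and a bounded exponential moment. The \emph{shortfall} and the \emph{loading} of $\bq\in\mathcal Q$ are
\[
S(\bq)=\E\big[(m(Z)-Z)_+\big],\qquad \ell(\bq)=\E[Z]-\E_\bq[Y].
\]
The shortfall is the expected deficit of the under-priced classes. Since $\E|m(Z)-Z|=2S(\bq)+\ell(\bq)$, it is half of the expected absolute calibration error when the forecasts are globally balanced.

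If $[a,b]$ is cut into intervals $I$ of length at most $\delta$, then for $\bq\in\mathcal Q$, under (F),
\begin{equation}\label{bin}
\sum_I\pi(I)\big(\E_\bq[Y-Z\mid Z\in I]\big)_+\ \ge\ S(\bq)-p_+(b+b')\,\delta .
\end{equation}
Indeed, the oscillations of $m(z)-z$ over these intervals add up to at most $b+b'$.

The letters $c,C$ denote positive constants that depend only on $\kappa,\phi,a,b,a',b',p_\pm$ and $\alpha$. They may change from line to line. The sample size $n$ is assumed large in terms of the same quantities.

\begin{rem}\normalfont
Access to the features need not help. Let $\bX=(Z,U)$ with $U$ uniform on $[0,1]$ and independent of $Z$. Let $\psi$ use the features and have level $\alpha$ in all calibrated models. Given $\bp\in\mathcal P$, let $\mu^*(z,u)$ be the quantile of $G_z$ at the fractional part of $Nu+\xi_{\lfloor Nu\rfloor}$, where the $\xi_j$ are i.i.d.\ uniform. This model is calibrated for every $\xi$. After averaging over $\xi$, the responses are distributed as under $\bp$, whatever the $U_i$, unless two of the $\lfloor NU_i\rfloor$ agree. This exception has probability at most $n^2/N$. Letting $N\to\infty$, we see that integrating out the $U_i$ turns $\psi$ into a level $\alpha$ test in our sense, with unchanged power under (D).
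\end{rem}

\section{Log-optimal e-variables for mean-calibration within the EDF}\label{sec3}

The factor $1+\lambda(y-z)$ is non-negative on $\Gamma$ exactly when
\[
\lambda\in\Lambda(z)=\big[-(\gamma_+-z)^{-1},\ (z-\gamma_-)^{-1}\big],\qquad \text{where } 1/\infty=0 .
\]
Let $\bq\in\mathcal M$ have conditional laws $\bq_z$. Define
\[
\lambda^*(z)=\underset{\lambda\in\Lambda(z)}{\arg\max}\int\log\big(1+\lambda(y-z)\big)\,\bq_z(dy),
\qquad E^*=\prod_{i=1}^n\big(1+\lambda^*(Z_i)(Y_i-Z_i)\big).
\]
The objective is upper semi-continuous, vanishes at zero and is strictly concave where it is finite. Hence, the maximizer exists, is unique and is measurable in $z$.

\begin{thm}\label{thm1}
Consider any steep member of the EDF, any $n\ge1$ and any $\bq\in\mathcal M$.
\begin{itemize}
\item[(a)] $E^*$ is an exact e-variable. Every e-variable $E$ satisfies $\E_\bq[E/E^*]\le1$, and hence $\E_\bq[\log(E/E^*)]\le0$.
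\item[(b)] Assume that $\Gamma=\R$, or that $\gamma_+=\infty$ and $m(Z)\le Z$ almost surely. Then every test satisfies $\E_\bq[\psi]\le\sup_{\bp\in\mathcal P}\E_\bp[\psi]$.
\end{itemize}
\end{thm}

\pf Under $\bp\in\mathcal P$, the factors of $E^*$ are independent and non-negative with mean one. So $E^*$ is an exact e-variable.

Fix $z$ and put $e(y)=1+\lambda^*(z)(y-z)$, which is positive $\bq_z$-almost surely. Define
\[
P^*_z(dy)=\bq_z(dy)/e(y),\qquad p=P_z^*(\R),\qquad v=\int(y-z)\,P^*_z(dy).
\]
The derivative of the objective at $\lambda^*(z)$ in the direction of any $\lambda\in\Lambda(z)$ is non-positive. By monotone convergence, this means $\int(1+\lambda(y-z))P_z^*(dy)\le1$. The choice $\lambda=0$ gives $p\le1$. The integral $v$ is finite, since $(y-z)/e=(1-1/e)/\lambda^*(z)$ if $\lambda^*(z)\neq0$. Thus
\begin{equation}\label{kkt}
p+\lambda v\le1\qquad\text{for all }\lambda\in\Lambda(z).
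\end{equation}

Next, we show that $P_z^*$ is a mixture of members of the family. This is clear if $\lambda^*(z)=0$. If $\lambda^*(z)>0$, the support is bounded below, so the effective domain of $\kappa$ is unbounded below. For $t>0$, the measure $\exp\{-te(y)\}F_\mu(dy)$ is then a multiple of the member with canonical parameter $\vartheta(\mu)-\phi t\lambda^*(z)$. The claim follows from \eqref{mix} and
\[
1/e(y)=\int_0^\infty\exp\{-te(y)\}\,dt .
\]
The case $\lambda^*(z)<0$ is symmetric.

For $\varepsilon\in(0,1)$ put
\[
\bp^\varepsilon_z=(1-\varepsilon)P_z^*+\big(1-(1-\varepsilon)p\big)F_{\mu_\varepsilon},\qquad
\mu_\varepsilon=z-\frac{(1-\varepsilon)v}{1-(1-\varepsilon)p}.
\]
If $\gamma_-$ is finite, \eqref{kkt} gives $v\le(1-p)(z-\gamma_-)$, and so $\mu_\varepsilon>\gamma_-$. In the same way $\mu_\varepsilon<\gamma_+$. Hence, $\bp_z^\varepsilon$ is a probability measure of the form \eqref{mix} with mean $z$. These measures define a law $\bp^\varepsilon\in\mathcal P$. For every statistic $H\ge0$ we have $\E_{\bp^\varepsilon}[H]\ge(1-\varepsilon)^n\,\E_\bq[H/E^*]$. Letting $\varepsilon\to0$ gives
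\[
\E_\bq[H/E^*]\le\sup_{\bp\in\mathcal P}\E_\bp[H].
\]
With Jensen's inequality, this proves (a). In the first case of (b) we have $\Lambda(z)=\{0\}$. In the second case $\Lambda(z)\subset[0,\infty)$, and Jensen's inequality gives $\lambda^*(z)=0$. In both cases $E^*=1$, and we take $H=\psi$. \qed

\begin{rem}\normalfont\leavevmode
\begin{itemize}
\item $E^*$ is an e-variable for all calibrated laws with responses in the closure of $\Gamma$. Against alternatives in the model, knowing the family thus adds no e-power to knowing its mean space.
\item Let $\Gamma=(0,\infty)$, let the forecast be a constant $z$, and let the responses follow $F_\mu$ with $\mu<z$. The isotonic fit in the split LRT of \cite{DW} is the training mean, which converges to $\mu$. For a fixed split ratio, that test therefore rejects with probability tending to one. By (b), its worst-case type I error over $\mathcal P$ also tends to one.
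\item In (b), the law $\bp^\varepsilon$ gives a very large true mean to a very rare class. Statement (b), and the lower bounds built on it, need not hold if such classes are excluded by assumption.
\end{itemize}
\end{rem}

\section{Universal inference for mean-calibration}\label{sec4}

For $\Gamma=(0,\infty)$, Theorem \ref{thm1} suggests betting on under-estimation only. We use the training data to decide where to bet.

\noindent\hrulefill

{\sc Sub-sampled split test for mean-calibration}

\noindent\hrulefill
\begin{itemize}
\item Split the sample at random into a training set $\mathcal D_1$ and a validation set $\mathcal D_0$ with $|\mathcal D_0|=\lfloor n/2\rfloor$.
\item Put $J=\lfloor\log_2n^{2/5}\rfloor$. For $j=0,\ldots,J$, cut $[a,b]$ into $2^{J-j}$ intervals of equal length. Let $\mathcal U_j$ be the union of those intervals in which the training residuals $Y_i-Z_i$ have a positive sum.
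\item Compute
\[
E_j=\prod_{i\in\mathcal D_0}\Big(1+\frac{(Y_i-Z_i)\,\mathbf 1\{Z_i\in\mathcal U_j\}}{2b\sqrt n}\Big),\qquad
E=\frac{\sum_{j=0}^J2^{-j}E_j}{\sum_{j=0}^J2^{-j}} .
\]
\item Average $E$ over $B\ge1$ independent splits to obtain $\overline E_B$. Reject if $\overline E_B\ge1/\alpha$.
\end{itemize}
\noindent\hrulefill

\begin{thm}\label{thm2}
Let $B\ge1$ be arbitrary.
\begin{itemize}
\item[(a)] For $n\ge2$, the statistic $\overline E_B$ is non-negative with mean one under every law with $Y\ge0$, $Z\in[a,b]\subset(0,\infty)$ and $\E[Y\mid Z]=Z$. In particular, the test has level $\alpha$ if $\Gamma=(0,\infty)$.
\item[(b)] Let (F) hold and let $n$ be large. The test has power at least $1-\alpha$ against every $\bq\in\mathcal Q$ with
\[
S(\bq)\ge C\min\big\{n^{-1/3},\,(\beta^2/n)^{1/5}\big\},\qquad\text{where }\beta=\max\{\ell(\bq),n^{-1/2}\}.
\]
\end{itemize}
\end{thm}

\pf Given $\mathcal D_1$, the factors of $E_j$ are independent, at least $1/2$, and have mean one. This proves (a).

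For (b), denote the minimum by $\rho\in[n^{-2/5},n^{-1/3}]$, and assume $S=S(\bq)\ge M\rho$ for a large constant $M$. Choose $j$ such that $d=2^{J-j}\in(1/(2\rho),1/\rho]$. Then
\begin{equation}\label{jj}
2^{j-1}\le\rho n^{2/5}\le n\rho^{5/2}.
\end{equation}
Put $\sigma=(n\rho)^{-1/2}$, so that $\rho\le\sigma\le n^{-3/10}$. For the $d$ intervals, put $h_I=\E[Y-Z\mid Z\in I]$. By \eqref{bin}, $\sum_I\pi(I)(h_I)_+\ge S/2$.

With probability tending to one, every interval contains between $c/\sigma^2$ and $C/\sigma^2$ training points. Condition on such counts. The events $\{I\subset\mathcal U_j\}$ are then independent, with probabilities $q_I$, say. Let
\[
W=\sum_I\pi(I)\,h_I\,\mathbf 1\{I\subset\mathcal U_j\}.
\]
The training mean in $I$ has standard deviation at most $C\sigma$. The inequalities of Markov and Chebyshev therefore give
\[
h_Iq_I\ge(h_I)_+-C\sigma,\qquad h_I^2\,q_I(1-q_I)\le C\sigma^2 .
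\]
Hence $\E[W]\ge S/2-C\sigma$ and ${\rm Var}(W)\le C\sigma^2/d\le C/n$.

We need a second bound on $\E[W]$. By the Berry--Esseen theorem, $q_I=\Phi(c_Ih_I/\sigma)+O(\sigma)$ with $c\le c_I\le C$, where $\Phi$ is the standard normal distribution function. Treating $|h_I|\le\sigma$ and $|h_I|>\sigma$ separately, we get
\[
h_I\big(q_I-\tfrac12\big)\ \ge\ c\min\{h_I^2/\sigma,|h_I|\}-C\sigma|h_I|\ \ge\ \frac{c\,h_I^2}{\sigma+|h_I|}-C\sigma^2 .
\]
Now $\sum_I\pi(I)h_I\ge-\beta$ and $\sigma^2\le\beta$. The Cauchy--Schwarz inequality yields
\[
\E[W]\ge \frac{cS^2}{\sigma+S}-C\beta\ge\frac{cM\rho^2}{\sigma}-C\beta .
\]
If $\rho=n^{-1/3}$, then $\sigma=\rho$ and we use the first bound. Otherwise $\beta=\rho^2/\sigma$ and we use the second. For large $M$, both cases give $\sqrt n\,\E[W]\ge cMn\rho^{5/2}\ge cM2^j$, by \eqref{jj}.

Write $E_j=\prod_i(1+\xi_i)$. Since $\xi_i\ge-1/2$, we have $\log E_j\ge\sum_i\xi_i-\sum_i\xi_i^2$. Given $\mathcal D_1$, the first sum has mean $|\mathcal D_0|W/(2b\sqrt n)$ and bounded variance, and the second has bounded mean. So $\log E_j\ge cM2^j-C$ with probability at least $1-\alpha/2$. As $E\ge2^{-j-1}E_j$, a large $M$ ensures $\bq(E<2/\alpha)\le\alpha/2$. By Markov's inequality, with probability at least $1-\alpha$, at least half of the $B$ splits have $E\ge2/\alpha$. In that case $\overline E_B\ge1/\alpha$. \qed

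\section{The detection boundary for mean-calibration within the EDF}\label{sec5}

\subsection{Main result}

\begin{df}
For $\beta\in[0,\infty]$, the detection boundary $s_n^*(\beta)$ is the infimum of all $s>0$ for which some level $\alpha$ test has power at least $1-\alpha$ against every $\bq\in\mathcal Q$ with $S(\bq)\ge s$ and $\ell(\bq)\le\beta$.
\end{df}

The boundary is non-decreasing in $\beta$. Put $L=\log n$ and
\[
r_n(\beta)=\begin{cases}
n^{-2/5}, & 0\le\beta\le n^{-1/2},\\
\beta^{1/5}n^{-3/10}, & n^{-1/2}\le\beta\le n^{-4/9},\\
\beta^{1/2}n^{-1/6}, & n^{-4/9}\le\beta\le n^{-1/3},\\
n^{-1/3}, & n^{-1/3}\le\beta\le\infty .
\end{cases}
\]

\begin{thm}\label{thm3}
Let (F) hold. There are constants $c,C>0$, not depending on $\beta$, such that for all large $n$:
\begin{itemize}
\item[(a)] For every $\beta\in[0,\infty]$, \quad $c\,r_n(\beta)L^{-5/3}\le s_n^*(\beta)\le C\,r_n(\beta)L^{1/6}$.
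\item[(b)] For $\beta\le n^{-4/9}L^{-5/9}$, \quad $c\,r_n(\beta)\le s_n^*(\beta)\le C\,r_n(\beta)$.
\item[(c)] For $\beta\ge n^{-1/3}$, \quad $c\,n^{-1/3}L^{-5/3}\le s_n^*(\beta)\le C\,n^{-1/3}L^{-5/3}(\log L)^2$.
\end{itemize}
The lower bounds remain true if the alternatives are also required to satisfy (D).
\end{thm}

The loading matters for the following reason. By Theorem \ref{thm1}, a valid test must tolerate every pattern of over-estimation, however irregular. Such patterns can imitate the moments of a monotone curve that under-estimates in places. The loading limits how much over-estimation is available for this purpose. Two moments are imitated in the second regime, and about $\log n$ moments in the last two.

\subsection{Upper bounds: a polynomial split test}

Let $k\ge3$ be odd, let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$, and put
\begin{equation}\label{psi}
\Psi_k(x)=\frac{\mathsf T_k(1+2x)-1}{2k^2}=x\prod_{i=1}^{k-1}\Big(1+\frac{x}{r_i}\Big),\qquad r_i=\sin^2\Big(\frac{i\pi}{k}\Big)\in[k^{-2},1].
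\end{equation}
Here, and only here, $\pi$ is the number. Both sides have the same roots and slope one at zero. Since $r_i=r_{k-i}$, the product is a square. Thus
\begin{equation}\label{props}
\Psi_k\le0\ \text{ on }(-\infty,0],\qquad \Psi_k\ge-k^{-2}\ \text{ on }[-1,0],\qquad \Psi_k(x)\ge x(1+x)^2\ \text{ for }x\ge0 .
\end{equation}
Moreover, $\Psi_3(x)=x(1+4x/3)^2$, so that
\begin{equation}\label{cubic}
\Psi_3(x)-x\ge\tfrac89x^2\qquad\text{for }x\ge-1 .
\end{equation}

Given a polynomial $f$ of degree $k$ and data $R_1,\ldots,R_N$ with $N\ge k$, let $\widehat f$ be the usual U-statistic. It replaces each power $x^l$ in $f$ by the average of all products of $l$ distinct observations.

\begin{lem}\label{lem1}
Let the $R_i$ be i.i.d.\ with mean $h$ and variance at most $N\sigma^2/k$. Let $f(x)=w\Psi_k(x/w)$ with $w\ge\omega>0$, and let $\eta\in(0,1]$. Put
\[
\tau=2k^2\sigma\Big\{2k^4\Big(1+\frac{\sigma}{\eta\omega}\Big)\Big\}^{k-1}.
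\]
Then $\E[\widehat f\,]=f(h)$ and ${\rm Var}(\widehat f\,)\le\tau^2+\eta^2f(h)^2\,\mathbf 1\{|h|>w\}$.
\end{lem}

\pf Let $U_l$ be the average of all products of $l$ distinct centered variables $R_i-h$. Then $\widehat f=\sum_{l=0}^kf^{(l)}(h)U_l/l!$. For $l\ge1$, the variable $U_l$ has mean zero and variance ${\rm Var}(R_1)^l/\binom Nl\le\sigma^{2l}$. So the standard deviation of $\widehat f$ is at most
\[
\Sigma=\sum_{l\ge1}|f^{(l)}(h)|\,\sigma^l/l! .
\]
Put $u=2k^2\sigma/\eta$. If $|h|\ge w+u$, all roots of $f$ are at distance at least $u$ from $h$. Therefore
\[
\Sigma\le|f(h)|\big\{(1+\sigma/u)^k-1\big\}\le\eta|f(h)| .
\]
Otherwise $|h|\le\varrho=w+u$. By \eqref{psi}, the supremum of $|f|$ on $[-\varrho,\varrho]$ satisfies $\|f\|\le\varrho(1+k^2\varrho/w)^{k-1}$. Markov's inequality for polynomials, $\|f'\|\le k^2\|f\|/\varrho$, applied repeatedly, gives
\[
\Sigma\le\|f\|\big(e^{k^2\sigma/\varrho}-1\big)\le2k^2\sigma(1+k^2\varrho/w)^{k-1}\le\tau .
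\]
This completes the proof. \qed

\medskip

Put $A=(L/n)^{1/3}$. The test has three parameters: a bin width $\delta\in[n^{-2/5},A]$, a range $\omega\ge A$, and an odd degree $k\in[3,L]$. Let $K$ be a large constant, specified below, and put
\[
N_0=p_-n\delta/10,\qquad \sigma=\sqrt{2Kk/N_0},\qquad\eta^2=\alpha/200 .
\]
Let $\tau$ be as in Lemma \ref{lem1}. We use the truncated residual $R=\min\{Y,L^2\}-Z$, which satisfies $|R|\le L^2$.

\noindent\hrulefill

{\sc Polynomial split test for mean-calibration}

\noindent\hrulefill
\begin{itemize}
\item Split the sample into $\mathcal D_1$ and $\mathcal D_0$ as in Section \ref{sec4}.
\item Take nested dyadic partitions of $[a,b]$ into cells $\mathcal C_1,\ldots,\mathcal C_J$ of length in $(A/2,A]$, and into bins $I$ of length in $(\delta/2,\delta]$. Let $z_j$ be the midpoint of $\mathcal C_j$.
\item Let $\bar y_j$ be the mean training response in $\mathcal C_j$, or zero if there is none. Put $\bar y_0=0$, $\bar y_{J+1}=b'$ and
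\[
\omega_I=\max\{\omega,\ \bar y_{j+1}-\bar y_{j-1}+2KA\}\qquad\text{for }I\subset\mathcal C_j .
\]
\item Call a bin $I\subset\mathcal C_j$ \emph{active} if $\bar y_{j+1}+KA>z_j$, if it contains at least $N_0$ points of each half, and if the training mean of $R^2$ in $I$ is at most $K$.
\item For each active bin, put $f_I(x)=\omega_I\Psi_k(x/\omega_I)$ and compute $\widehat f_I$ from the validation residuals in $I$. Reject if
\[
T=\sum_{I\text{ active}}\pi(I)\,\widehat f_I\ \ge\ t=\frac\tau\eta\Big(\sum_I\pi(I)^2\Big)^{1/2}.
\]
\end{itemize}
\noindent\hrulefill

\medskip
\noindent\textbf{Proof of the upper bounds in Theorem \ref{thm3}:}
Put $h_I=\E[R\mid Z\in I]$. Let $\mathcal G$ be generated by the training data and the bin labels of the validation points. The active bins and the $\omega_I$ are $\mathcal G$-measurable. Given $\mathcal G$, the validation residuals are independent, and identically distributed within each bin. Hence
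\[
\mu_T=\E[T\mid\mathcal G]=\sum_{I\text{ active}}\pi(I)f_I(h_I).
\]

\emph{Step 1: the level.} Let $\bp\in\mathcal P$. Then all $h_I\le0$, so all terms of $\mu_T$ are non-positive by \eqref{props}. By Chernoff's inequality for variables in $[0,L^4]$, a bin with $\E[R^2\mid Z\in I]>2K$ is active with probability at most $\exp(-cN_0/L^4)$. There are at most $Cn^{2/5}$ bins, and $N_0\ge cn^{3/5}$. So, with probability tending to one uniformly over $\mathcal P$, no such bin is active. Lemma \ref{lem1} then gives ${\rm Var}(T\mid\mathcal G)\le\eta^2(t^2+\mu_T^2)$, and
\[
\bp(T\ge t\mid\mathcal G)\le\frac{\eta^2(t^2+\mu_T^2)}{(t+|\mu_T|)^2}\le\eta^2 .
\]
The test has level $\alpha$ for large $n$.

\emph{Step 2: the training data under an alternative.} Let $\bq\in\mathcal Q$ and $S=S(\bq)$. Put $\bar m_j=\E[Y\mid Z\in\mathcal C_j]$, with $\bar m_0=0$ and $\bar m_{J+1}=b'$. Choose $K$ so that $\E[R^2\mid Z]\le K/2$. Since $nA^3=L$, the inequalities of Chernoff and Bernstein show that, for large $K$, the following holds with probability tending to one uniformly over $\mathcal Q$. Every bin meets the second and third conditions for being active, and $|\bar y_j-\bar m_j|\le(K-2)A$ for all $j$. We work on this event, which belongs to $\mathcal G$.

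Truncation lowers the conditional means by at most $1/n$. By (C), we have $\bar m_{j-1}\le m\le\bar m_{j+1}$ on $\mathcal C_j$. Hence
\[
\bar y_{j-1}-z_j-KA\ \le\ h_I\ \le\ \bar y_{j+1}-z_j+KA\qquad\text{for }I\subset\mathcal C_j .
\]
It follows that inactive bins have $h_I\le0$, and that active bins have $h_I\ge-\omega_I$. The numbers $\bar y_{j+1}-\bar y_{j-1}+2KA$ are non-negative, and their sum telescopes to at most $C$. Together with \eqref{bin}, this gives
\begin{equation}\label{sums}
\sum_I\pi(I)\,\omega_I\le\omega+CA\le C\omega,\qquad\sum_{I\text{ active}}\pi(I)(h_I)_+\ge S-C\delta .
\end{equation}
Let $H$ be the sum of $\pi(I)f_I(h_I)$ over the bins with $h_I>\omega_I$. By Lemma \ref{lem1}, ${\rm Var}(T\mid\mathcal G)\le\eta^2(t^2+H^2)$. If
\begin{equation}\label{goal}
\mu_T\ge\max\{2t,\,H/4\},
\end{equation}
Chebyshev's inequality gives $\bq(T<t\mid\mathcal G)\le65\eta^2<\alpha/2$. It remains to verify \eqref{goal}.

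\emph{Step 3: arbitrary loading.} Let $k$ be the largest odd integer not exceeding $L/(100\log L)$. Put $\omega=A$ and $\delta=A/k^2$. Then $\sigma\le CkA$, so $\tau\le AL^{6k}\le An^{0.06}$ for large $n$. Hence $t\le C\sqrt\delta\,\tau=o(\delta)$.

By \eqref{props} and \eqref{sums}, the negative terms of $\mu_T$ add up to at least $-C\omega/k^2=-C\delta$. The positive terms add up to at least $\max\{H,S-C\delta\}$. Thus \eqref{goal} holds if $S\ge M\delta$ for a large constant $M$. Since $\delta\le Cn^{-1/3}L^{-5/3}(\log L)^2$, this proves the upper bound in (c), and the one in (a) for $\beta\ge n^{-1/3}$.

\emph{Step 4: small loading.} By monotonicity in $\beta$, we may assume $n^{-1/2}\le\beta\le n^{-1/3}$. Choose
\[
k=3,\qquad\delta=\max\big\{\beta^{1/5}n^{-3/10},\sqrt{\beta A}\big\},\qquad\omega=\delta^2/\beta .
\]
Then $\delta\in[n^{-2/5},A]$, $\omega\ge A$ and $\sigma\le C(n\delta)^{-1/2}$. Since $\delta^5\ge\beta n^{-3/2}$,
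\[
t\le C\sqrt\delta\,\sigma\Big(1+\frac{\sigma^2}{\omega^2}\Big)\le\frac C{\sqrt n}\Big(1+\frac{\beta^2}{n\delta^5}\Big)\le C\beta .
\]
Let $\ell(\bq)\le\beta$ and $S\ge M\delta$ with $M$ large. Put $D=\sum_{I\text{ active}}\pi(I)(f_I(h_I)-h_I)$. Its terms are non-negative by \eqref{cubic}, and $D\ge H/2$ by \eqref{props}. From \eqref{cubic}, \eqref{sums} and the Cauchy--Schwarz inequality,
\[
D\ge\frac89\sum_{I\text{ active}}\pi(I)\frac{h_I^2}{\omega_I}\ge\frac{c\,(S-C\delta)^2}{\omega}\ge cM^2\beta .
\]
Inactive bins have $h_I\le0$, so $\mu_T\ge D+\sum_I\pi(I)h_I\ge D-\beta-1/n\ge D/2$. Thus \eqref{goal} holds, and $s_n^*(\beta)\le M\delta$. Finally, $\delta\le r_n(\beta)L^{1/6}$, and $\delta=r_n(\beta)$ if $\beta\le n^{-4/9}L^{-5/9}$. This gives the remaining upper bounds. \qed

\subsection{Lower bounds: moment matching}

The next lemma provides two laws with many equal moments and a small common mean. Only one of them charges the positive half-line.

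\begin{lem}\label{lem2}
Let $k\ge2$ be an integer and $0<y\le1/(20k^2)$. There are probability measures $\nu_0$ on $[-1,0]$ and $\nu_1$ on $[-1,1]$ with the same moments up to order $k$, such that
\[
\nu_1(\{y\})\ge1/8,\qquad\int|x|\,\nu_0(dx)\le6k^2y^2 .
\]
\end{lem}

\pf Let $x_0,\ldots,x_k$ be the extremal points of the Chebyshev polynomial of degree $k$ for the interval $[-1,-k^{-2}]$. Let $l_j$ be the value at zero of the $j$-th Lagrange basis polynomial. The $l_j$ alternate in sign, so
\[
\sum_j|l_j|=\mathsf T_k\Big(\frac{1+k^{-2}}{1-k^{-2}}\Big)=\cosh\big(2k\,{\rm artanh}(1/k)\big)\le\cosh(2\log3)<5 .
\]
Let $p$ have degree at most $k$, and let $\bar p$ be its linear interpolant at $\pm y$. Lagrange's formula for the polynomial $(p(x)-\bar p(x))/(x^2-y^2)$, evaluated at zero, gives
\[
\bar p(0)-p(0)-\sum_jc_j\big(p(x_j)-\bar p(x_j)\big)=0,\qquad c_j=\frac{l_j\,y^2}{x_j^2-y^2}.
\]
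The left-hand side equals $\int p\,d\nu$ for a signed measure $\nu$. This measure has mass $-1$ at zero, mass $-c_j$ at $x_j$, and mass
\[
\frac12+\sum_jc_j\frac{y\pm x_j}{2y}\ \ge\ \frac12-\frac{5y}{2(k^{-2}-y)}\ >\ \frac14
\]
at $\pm y$. Since $\sum_j|c_j|\le5/399$, the positive and negative parts of $\nu$ have a common total mass in $[1,2]$. Normalize them to obtain $\nu_1$ and $\nu_0$. Then $\int|x|\,d\nu_0\le\sum_j|c_jx_j|\le6k^2y^2$. \qed

\medskip
\noindent\textbf{Proof of the lower bounds in Theorem \ref{thm3}:}

\emph{Step 1: a family of models.} Cut $[a,b]$ into $J$ cells of length $w$, where $cn^{-2/5}\le w\le A$. When a value of $w$ is prescribed below, we round it down to the nearest number of the form $(b-a)/J$. Let $g(z)$ be the distance from $z$ to the nearest cell endpoint, multiplied by $\min_{[a,b]}\vartheta'/(2w)$. For $x\in\R^J$ near zero, let $\bq_x\in\mathcal M$ be the law under which $Y$, given $Z=z$ in cell $j$, has canonical parameter
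\[
\vartheta(z)+x_j\,g(z).
\]
If all $x_j\le0$, then $m(Z)\le Z$. By Theorem \ref{thm1}(b), every level $\alpha$ test then has power at most $\alpha$ against $\bq_x$. If all $|x_j|\le w$, then $m$ is strictly increasing and fixes the cell endpoints. In that case $\bq_x$ belongs to $\mathcal Q$ and satisfies (D). Moreover, Taylor expansion gives
\[
S(\bq_x)\ge\frac cJ\sum_j(x_j)_+,\qquad \ell(\bq_x)=-\frac1J\sum_j\zeta_jx_j+O(w^2),
\]
with coefficients $\zeta_j\in[c,C]$ that do not depend on $x$. If the $x_j$ are i.i.d.\ with a law $\nu_1$ on $[-w,w]$, it follows that
\begin{equation}\label{load}
\ell(\bq_x)=-\bar\zeta\int x\,d\nu_1+O_P\Big(\big(w\textstyle\int x^2d\nu_1\big)^{1/2}\Big)+O(w^2),\qquad \bar\zeta\in[c,C].
\end{equation}

Write $\overline\bq_\nu$ for the law of the sample when the $x_j$ are i.i.d.\ from $\nu$. Suppose that $\nu_0$ is supported in $(-\infty,0]$, that $\nu_1$ is supported in $[-w,w]$, and that:
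\begin{itemize}
\item[(i)] $\nu_1([s,w])\ge1/8$ for some $s>0$;
\item[(ii)] under $\nu_1$, we have $\ell(\bq_x)\le\beta$ with probability tending to one;
\item[(iii)] the total variation distance between $\overline\bq_{\nu_0}$ and $\overline\bq_{\nu_1}$ is at most $1/2-\alpha$.
\end{itemize}
A level $\alpha$ test then rejects with probability at most $1/2<1-\alpha$ under $\overline\bq_{\nu_1}$. By (i), $S(\bq_x)\ge cs$ with probability tending to one. Hence $s_n^*(\beta)\ge cs$.

\emph{Step 2: distance between the mixtures.} With probability tending to one, every cell contains at most $2p_+nw$ observations. Condition on such forecasts. Both mixtures are then products over the cells.

Fix a cell and a reference value $x^\circ=o(1)$. The likelihood ratio of $x^\circ+u$ to $x^\circ$ in this cell is $\mathcal L(u)=\exp\{uW-\mathcal K(u)\}$, where $W$ is the centered sufficient statistic and $\mathcal K$ is its cumulant generating function. The function $\kappa$ is holomorphic in a complex neighborhood of $\vartheta([a,b])$. So $|\mathcal K(u)|\le Cnw|u|^2$ for all complex $u$ in a fixed disc around zero. In $L^2$ of the reference law, on a smaller disc,
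\[
\|\mathcal L(u)\|_2^2=\exp\{\mathcal K(2\,{\rm Re}\,u)-2\,{\rm Re}\,\mathcal K(u)\}\le\exp(Cnw|u|^2).
\]
Let $\varrho=o(1)$. By Cauchy's formula, the $l$-th Taylor coefficient of $\mathcal L$ has norm at most $\varrho^{-l}\exp(Cnw\varrho^2)$. Suppose that $\nu_0$ and $\nu_1$ are supported within $\varrho/2$ of $x^\circ$. Then the two mixture densities in the cell are at $L^2$-distance at most
\begin{equation}\label{dist}
\Delta=\exp(Cnw\varrho^2)\sum_{l\ge1}\varrho^{-l}\,\Big|\int(x-x^\circ)^l\,d(\nu_1-\nu_0)\Big| .
\end{equation}
The conditional total variation distance of the full mixtures is therefore at most $J\Delta$.

There is a better bound if $x^\circ$ is the mean of $\nu_1$ and $nw^3\to0$. By Jensen's inequality, the $\nu_1$-mixture density is then at least $\exp(-Cnw^3)\ge1/2$. So the $\chi^2$-divergence in each cell is at most $2\Delta^2$. It dominates the squared Hellinger distance, which is subadditive over cells. The total variation distance is thus at most $(2J\Delta^2)^{1/2}$.

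\emph{Step 3: the first regime.} It suffices to treat $\beta=0$. Let $w=c_1n^{-2/5}$ and $x^\circ=w^{4/3}$. Let $\nu_0$ be the point mass at zero, and let $\nu_1$ be uniform on the two points $x^\circ\pm w/2$. Then (i) holds with $s=w/2$. Condition (ii) follows from \eqref{load}, because $w^{3/2}=o(w^{4/3})$. With $\varrho=(nw)^{-1/2}$, \eqref{dist} gives
\[
J\Delta^2\le C\big(nw^{8/3}+n^2w^5\big)\le o(1)+Cc_1^5 .
\]
A small $c_1$ ensures (iii). Hence $s_n^*(0)\ge cn^{-2/5}$.

\emph{Step 4: the second regime.} Let $n^{-1/2}\le\beta\le n^{-4/9}$. For small constants $c_2,c_3$, put
\[
v=c_2\beta,\qquad w=c_3v^{1/5}n^{-3/10},\qquad h=v+\frac{w^2}{4v}.
\]
Uniformly in $\beta$, we have $v/w\to0$ and $w\le n^{-7/18}$. In particular, $w\le h\le w^2/v$ and $nw^3\to0$.

Let $\nu_1$ be uniform on the two points $-v\pm w/2$. Let $\nu_0$ put mass $v/h$ at $-h$ and the rest at zero. Both laws have mean $x^\circ=-v$ and variance $w^2/4$. Condition (i) holds with $s=w/4$. Since $w^{3/2}=o(n^{-1/2})$, \eqref{load} gives (ii) for a small $c_2$, which we now fix.

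Take $\varrho=(nw)^{-1/2}$. For small $c_3$,
\[
h/\varrho\le w^{5/2}\sqrt n/v\le c_3^{5/2}c_2^{-1/2}\le1/2 .
\]
The first two terms in \eqref{dist} vanish. For $l\ge3$, the central moments differ by at most $w^2h^{l-2}$. Therefore
\[
\Delta\le Cw^2h\varrho^{-3},\qquad J\Delta^2\le Cw^{10}n^3/v^2\le Cc_3^{10}.
\]
A small $c_3$ ensures (iii). Hence $s_n^*(\beta)\ge c\beta^{1/5}n^{-3/10}$. Steps 3 and 4 prove the lower bound in (b), and the one in (a) for $\beta\le n^{-4/9}$.

\emph{Step 5: the last two regimes.} Let $n^{-4/9}\le\beta\le n^{-1/3}$. Put
\[
w=A,\qquad k=\lceil C_1L\rceil,\qquad y=c_4\min\big\{k^{-2},\,k^{-1}\sqrt{\beta/w}\big\},
\]
with $c_4\le1/20$. Let $\nu_0,\nu_1$ be the measures of Lemma \ref{lem2}, scaled by $w$. Then (i) holds with $s=wy$.

The common mean is at least $-6wk^2y^2\ge-6c_4^2\beta$, and
\[
\int x^2d\nu_1=\int x^2d\nu_0\le w\int|x|\,d\nu_0\le w\beta .
\]
The error terms in \eqref{load} are thus $O_P(w\sqrt\beta+w^2)=o_P(\beta)$. So (ii) holds for small $c_4$.

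Take $x^\circ=0$ and $\varrho=4w$. The first $k$ terms in \eqref{dist} vanish, and $nw^3\le L$. Hence $\Delta\le n^C4^{-k}\le1/n$ for large $C_1$. Thus $J\Delta\to0$, which gives (iii). We conclude that
\[
s_n^*(\beta)\ge c\,wy\ge c\min\big\{n^{-1/3}L^{-5/3},\ \beta^{1/2}n^{-1/6}L^{-5/6}\big\}\ge c\,r_n(\beta)L^{-5/3}.
\]
Monotonicity in $\beta$ extends the bound at $\beta=n^{-1/3}$ to all larger $\beta$. This proves the remaining lower bounds in (a) and (c). \qed

\section{Conclusions}

Assumption (D) changes the testing problem. Once it is dropped, and the true means are unbounded under the null hypothesis, linear bets replace likelihood ratios as the log-optimal e-variables. For claim counts and claim sizes, only under-estimation can then be detected.

Under (C), (F) and (G), global balance decides how much power remains. With a loading of order at most $n^{-1/2}$, the classical rate $n^{-2/5}$ survives, and the sub-sampled split test of Section \ref{sec4} attains it. With an arbitrary loading, no valid test improves on the rate $n^{-1/3}$ of that test by more than a factor of order $(\log n)^{5/3}$. In both situations data splitting costs little in rate.

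Two gaps remain in Theorem \ref{thm3}: logarithmic factors for $n^{-4/9}L^{-5/9}<\beta<n^{-1/3}$, and the factor $(\log\log n)^2$ for larger $\beta$. The power statements concern large samples, and we have not run simulations. The high-degree polynomial test serves to identify the boundary and is not proposed for practical use.

\end{document}
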